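\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}

\title{{\Large\bf On the von Neumann--Morgenstern Stable Sets\\ of Independent Set Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an independent set game, the edges of a graph share a profit equal to its independence number.
The core of such a game may be empty.
We prove that every unweighted independent set game nevertheless has a von Neumann--Morgenstern stable set, namely the core of any minimal coalition that earns as much as the grand coalition.
The core of the game itself is stable if and only if every edge missed by some maximum independent set is a null player, and this can be tested in polynomial time.
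With non-negative integer vertex weights, stable sets may fail to exist, and deciding their existence is NP-hard even for bipartite graphs with weights at most $32$.

\medskip
\noindent\textbf{Keywords:} Cooperative game $\cdot$ Von Neumann--Morgenstern stable set $\cdot$ Core stability $\cdot$ Independent set

\noindent\textbf{Mathematics Subject Classification:} 05C57 $\cdot$ 91A12 $\cdot$ 91A43 $\cdot$ 91A46
\end{abstract}

\section{Introduction}

Independent set games were introduced by Deng, Ibaraki and Nagamochi \cite{DIN99}.
Following \cite{XWF21,WXDX22}, think of the vertices of a graph as projects and of its edges as participants.
A project needs all the participants incident to it, and nobody can work on two projects.
A coalition earns one unit for each project that it completes.
The question is how the grand coalition should divide its earnings.

Wang, Xiao, Du and Xu \cite{WXDX22} characterized the independent set games that admit a population monotonic allocation scheme (PMAS).
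They begin by showing that an edge missed by some maximum independent set is never paid in a PMAS, and they interpret such edges as null players.
These edges need not be null in the strict sense.
An edge that the grand coalition can spare may be indispensable to a smaller coalition, and as long as it is offered nothing, it has no reason to help that coalition object to a bad proposal.
This leads us to ask whether the unpaid edges prevent stability in the sense of von Neumann and Morgenstern \cite{vNM44}.
Their \emph{stable sets} are the sets of imputations that do not dominate one another and together dominate all other imputations.

For independent set games, characterizations are known for core non-emptiness \cite{DIN99}, total balancedness \cite{ELN12,DLN13}, convexity \cite{XWF21} and population monotonicity \cite{WXDX22}.
The convex instances have stable cores by a theorem of Shapley \cite{Shap71}, but we know of no work on the stable sets of the others.
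Lucas \cite{Luc69} showed that a general game may have no stable set, and total balancedness does not help \cite{SS69}.
Deng and Papadimitriou \cite{DP94} raised the question of how hard it is to decide existence.
Among combinatorial optimization games, core stability has been studied for assignment games \cite{SR01}, coloring games \cite{BO06}, vertex cover games \cite{FKZ08} and flow games \cite{FFLS10}.
The existence theorem closest to ours is due to N\'u\~nez and Rafels \cite{NR13}, who built a stable set for every assignment game from cores of subgames.

We show that, in the unweighted game, the unpaid edges are the only obstruction, and that they can always be removed.
Discard edges one at a time for as long as the value of the remaining coalition does not drop.
The core of the final coalition is a stable set of the original game (Theorem \ref{thm:existence}).
This holds for every graph, including those whose game has an empty core.
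The core of the original game is stable exactly when the unpaid edges are all null players (Theorem \ref{thm:core}).
In contrast, when projects have different values, there may be no stable set even on a bipartite graph, and deciding existence is NP-hard (Theorem \ref{thm:weighted}).

Two classical ideas lie behind the proofs; see \cite{Luc92} for a survey.
Theorem \ref{thm:existence} is in the spirit of the stable sets of simple games that pay only one minimal winning coalition.
Theorem \ref{thm:weighted} follows the outline of Lucas's example \cite{Luc69}, in which the core dominates most imputations and an odd cycle of dominations arises among the rest.
The difficulty here is to produce such a cycle when every player takes part in only two projects.

Section \ref{sec:prelim} fixes the terminology.
Section \ref{sec:unit} treats unweighted games and Section \ref{sec:weighted} treats weighted games.
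Section \ref{sec:discussion} relates core stability to population monotonicity and lists some open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Game theory}

Let $\Gamma=(N,\gamma)$ be a cooperative game, where $\gamma:2^N\to\mathbb{R}$ and $\gamma(\emptyset)=0$.
We write $x(S)=\sum_{e\in S}x_e$.
An \emph{imputation} is a vector $x\in\mathbb{R}^N$ with $x(N)=\gamma(N)$ and $x_e\ge\gamma(\{e\})$ for all $e\in N$.
The \emph{core} consists of the imputations with $x(S)\ge\gamma(S)$ for all $S\subseteq N$.
A player $e$ is \emph{null} if $\gamma(S+e)=\gamma(S)$ for all $S$.

An imputation $y$ \emph{dominates} an imputation $x$ if there is a non-empty coalition $S$ with $y(S)\le\gamma(S)$ and $y_e>x_e$ for all $e\in S$.
A set $\mathcal V$ of imputations is a \emph{stable set} if it satisfies
\begin{itemize}
\item[--] \emph{internal stability}: no member of $\mathcal V$ dominates a member of $\mathcal V$;
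\item[--] \emph{external stability}: every imputation outside $\mathcal V$ is dominated by a member of $\mathcal V$.
\end{itemize}
We never use this term for sets of vertices.
Core imputations are undominated, so they lie in every stable set.
No stable set properly contains another.

We call a coalition $S$ \emph{full} if $\gamma(S)=\gamma(N)$.
For a full coalition $S$, let $C(S)\subseteq\mathbb{R}^N$ be the core of the subgame on $S$, extended by zeros.
Minimality always refers to inclusion.

\subsection{Graph theory}

Throughout, $G=(V,E)$ is a finite simple graph without isolated vertices, and an edge is identified with the set of its two endpoints.
We write $\delta(v)$ for the set of edges at $v$, $G[U]$ for the subgraph induced by $U$, and $\alpha$ for the independence number.
For $S\subseteq E$, let $V\langle S\rangle=\{v\in V:\delta(v)\subseteq S\}$.
A vertex set \emph{misses} an edge if it contains neither endpoint.
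An edge set \emph{covers} $U\subseteq V$ if it meets $\delta(v)$ for every $v\in U$.

Vertices of degree one and the edges at them are \emph{pendant}.
A vertex is \emph{inner} if it is incident to no pendant edge, and $V^\circ$ denotes the set of inner vertices.
Thus an inner vertex and all its neighbors have degree at least two.

We use K\H{o}nig's theorem in the following form \cite{Sch03}: the vertices of a bipartite graph $B$ can be partitioned into $\alpha(B)$ classes, each of which is an edge or a single vertex.

A \emph{kernel} of a digraph is a set $K$ of nodes such that a node belongs to $K$ if and only if it has no out-neighbor in $K$.
Fraenkel \cite{Fra81} proved that deciding whether a digraph has a kernel is NP-complete, even when all out-degrees are at most two.

\section{Stable sets of independent set games}\label{sec:unit}

For weights $w\in\mathbb{R}_+^V$, the \emph{weighted independent set game} $\Gamma_{G,w}=(N,\gamma_w)$ has $N=E$, and $\gamma_w(S)$ is the maximum weight of an independent set in $G[V\langle S\rangle]$.
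The \emph{independent set game} $\Gamma_G=(N,\gamma)$ is the case in which all weights are one.

\subsection{A first look at domination}

Domination can be tested one vertex at a time.

\begin{lemma}\label{lem:local}
Suppose that $w$ vanishes on pendant vertices.
Then the imputations of $\Gamma_{G,w}$ are the vectors $x\ge0$ with $x(N)=\gamma_w(N)$, and the core consists of those with $x(\delta(v))\ge w_v$ for all $v$.
Moreover, $y$ dominates $x$ if and only if there is a vertex $v$ with $y(\delta(v))\le w_v$ and $y_e>x_e$ for all $e\in\delta(v)$.
\end{lemma}

\begin{proof}
Single edges have value zero, and $\gamma_w(\delta(v))\ge w_v$ for all $v$.
For any coalition $S$, we have $\gamma_w(S)=w(I)$ for a vertex set $I$ such that the sets $\delta(v)$, $v\in I$, are disjoint subsets of $S$.
This gives the first two assertions and the ``if'' part of the third.
If $y$ dominates $x$ through $S$, then $0<y(S)\le w(I)$.
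Hence some $v\in I$ has $y(\delta(v))\le w_v$.
\end{proof}

In this situation we say that $y$ dominates $x$ \emph{at} $v$.
Notice that this requires $x(\delta(v))<w_v$.

\subsection{Pendant edges}

Pendant edges contribute additively.
Let $E_0$ be the set of pendant edges.
Let $\Gamma^\circ=(N,\gamma^\circ)$ be the weighted game with weight one on inner vertices and weight zero elsewhere.
Thus $\gamma^\circ(S)=\alpha(G[U_S])$, where $U_S=V^\circ\cap V\langle S\rangle$.

\begin{lemma}\label{lem:pendant}
For every coalition $S$, we have $\gamma(S)=|S\cap E_0|+\gamma^\circ(S)$.
\end{lemma}

\begin{proof}
An independent subset of $U_S$ stays independent when we add one pendant endpoint of each edge in $S\cap E_0$.
Conversely, each non-inner vertex of an independent subset of $V\langle S\rangle$ is incident to an edge of $S\cap E_0$, and no edge is incident to two of them.
\end{proof}

Put $\alpha^\circ=\gamma^\circ(N)$.
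For $U\subseteq V^\circ$, define
\[
P(U)=\{x\in\mathbb{R}^N_+ : x(N)=\alpha^\circ,\ x(\delta(v))\ge1\text{ for all }v\in U\}.
\]
Every full coalition $S$ of $\Gamma^\circ$ satisfies
\begin{equation}\label{eq:subcore}
C(S)=P(U_S).
\end{equation}
Indeed, $U_S$ contains $\alpha^\circ$ independent vertices, so each $x\in P(U_S)$ vanishes outside $S$.
The inequalities for the vertices of $U_S$ are equivalent to the core inequalities of the subgame, as in Lemma \ref{lem:local}.

By Lemma \ref{lem:pendant}, subtracting one from the payoff of every pendant edge maps the imputations of $\Gamma_G$ onto those of $\Gamma^\circ$, and it preserves domination and the core.
The map $S\mapsto S\setminus E_0$ is a bijection between the minimal full coalitions of the two games, and by \eqref{eq:subcore} the sets $C(S)$ correspond.
We therefore state the theorems of this section for $\Gamma_G$ and prove them in $\Gamma^\circ$.

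\subsection{Minimal full coalitions}

The next two lemmas produce the imputations needed for external stability.

\begin{lemma}\label{lem:cover}
Let $U\subseteq V^\circ$ induce a bipartite graph, and let $v\in V\setminus U$.
Then $U$ can be covered by $\alpha(G[U])$ edges, none of which is in $\delta(v)$.
\end{lemma}

\begin{proof}
Partition $U$ by K\H{o}nig's theorem and keep the classes that are edges.
Every remaining vertex has degree at least two in $G$.
Since $G$ is simple, it can be covered by an edge outside $\delta(v)$.
This uses at most $\alpha(G[U])$ edges, and no cover of $U$ has fewer.
\end{proof}

\begin{lemma}\label{lem:extend}
Let $U\subseteq V^\circ$ induce a bipartite graph with $\alpha(G[U])=\alpha^\circ$.
Let $v\in U$ satisfy $\alpha(G[U\setminus e])<\alpha^\circ$ for every $e\in\delta(v)$.
Then every non-negative vector on $\delta(v)$ with sum one extends to a member of $P(U)$.
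In particular, every imputation $x$ of $\Gamma^\circ$ with $x(\delta(v))<1$ is dominated by a member of $P(U)$.
\end{lemma}

\begin{proof}
For $e\in\delta(v)$, apply Lemma \ref{lem:cover} to $U\setminus e$ and $v$, and add $e$ to the resulting cover.
We obtain a cover $F_e$ of $U$ with $F_e\cap\delta(v)=\{e\}$.
It has at most $\alpha^\circ$ edges, hence exactly $\alpha^\circ$, so its incidence vector $\chi^{F_e}$ lies in $P(U)$.
A non-negative vector $z$ on $\delta(v)$ with sum one is extended by $\sum_e z_e\chi^{F_e}$.
For the last assertion, choose $z$ with $z_e>x_e$ for all $e\in\delta(v)$.
\end{proof}

Although $G$ is arbitrary, minimality supplies a bipartite graph to which these lemmas apply.

\begin{theorem}\label{thm:existence}
For every minimal full coalition $S$ of $\Gamma_G$, the set $C(S)$ is a stable set of $\Gamma_G$ and an integral polytope.
In particular, every unweighted independent set game has a stable set.
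\end{theorem}

\begin{proof}
We work in $\Gamma^\circ$ and put $U=U_S$.
Let $I$ be a maximum independent set of $G[U]$.
The edges at $I$ form a full coalition contained in $S$, so by minimality they form all of $S$.
Every edge of $G[U]$ lies in $S$ and therefore has exactly one endpoint in $I$.
Hence $G[U]$ is bipartite.
Minimality also gives
\[
\alpha(G[U\setminus e])=\gamma^\circ(S-e)<\alpha^\circ\qquad\text{for all }e\in S.
\]
Thus Lemma \ref{lem:extend} applies to every $v\in U$.
By \eqref{eq:subcore}, an imputation $x\notin C(S)$ has $x(\delta(v))<1$ for some $v\in U$, and external stability follows.

Suppose that $x,y\in C(S)$ and that $y$ dominates $x$ at $v$.
Then $v$ is inner and $y$ is positive on $\delta(v)$.
Hence $\delta(v)\subseteq S$, so $v\in U$ and $x(\delta(v))\ge1$, a contradiction.
This proves internal stability.

Finally, $C(S)$ is the face of $\{x\ge0: x(\delta(v))\ge1\text{ for all }v\in U\}$ on which $x(N)$ is minimum.
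The constraint matrix is the incidence matrix of $G[U]$ together with unit and zero columns.
It is totally unimodular, so the face is integral.
\end{proof}

Given a maximum independent set $I$ of $G$, a minimal full coalition can be found in polynomial time.
Start with the edges at $I$ and delete edges while the coalition stays full.
Each test is an independence number computation in a bipartite graph.

For bipartite graphs, Theorem \ref{thm:existence} has a converse.

\begin{theorem}\label{thm:bipartite}
Let $G$ be bipartite.
\begin{enumerate}[label=\emph{(\roman*)}]
\item Every stable set of $\Gamma_G$ that is an integral polytope equals $C(S)$ for some minimal full coalition $S$.
\item $\Gamma_G$ has exactly one stable set if and only if it has exactly one minimal full coalition.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\mathcal V$ be such a stable set of $\Gamma^\circ$.
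Let $U$ be the set of inner vertices $v$ for which some $y\in\mathcal V$ is positive on $\delta(v)$ and has $y(\delta(v))\le1$.
By internal stability, no member of $\mathcal V$ vanishes on $\delta(v)$ for $v\in U$.
So the integral members of $\mathcal V$, and hence all members, lie in $P(U)$.
Members of $\mathcal V$ dominate only at vertices of $U$, so external stability gives $\mathcal V=P(U)$.
Let $S=\bigcup_{v\in U}\delta(v)$.
By convexity, some $\bar y\in\mathcal V$ is positive on $S$.

We claim that $S$ is full and $U=U_S$.
This is clear if $U=V^\circ$.
Otherwise, take any $v\in V^\circ\setminus U$ and let $F$ be the cover of $U$ given by Lemma \ref{lem:cover}.
If $|F|<\alpha^\circ$, add to $\chi^F$ one unit spread evenly over $\delta(v)$, and put any remaining amount on an edge outside $\delta(v)$.
The result lies in $P(U)$ and shows that $v\in U$, a contradiction.
Hence $\alpha(G[U])=\alpha^\circ$ and $\chi^F\in\mathcal V$.
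If $\delta(v)\subseteq S$, then $(1-\varepsilon)\chi^F+\varepsilon\bar y$, for small $\varepsilon>0$, again shows that $v\in U$.
This proves the claim, so $\mathcal V=C(S)$.
Finally, $\gamma^\circ(S-e)\le\bar y(S-e)<\alpha^\circ$ for all $e\in S$, so $S$ is minimal.

(ii) By Lemma \ref{lem:extend} and the proof of Theorem \ref{thm:existence}, a minimal full coalition $S$ is the union of the supports of the members of $C(S)$.
Hence different minimal full coalitions give different stable sets.
Now let $S$ be the only one.
Then $\gamma^\circ(N-e)<\alpha^\circ$ for all $e\in S$.
So Lemma \ref{lem:extend} applies with $U=V^\circ$ to every $v\in U_S$, and the core $P(V^\circ)$ dominates every imputation outside $C(S)$.
Every stable set is therefore contained in $C(S)$, and hence equal to it.
\end{proof}

\begin{example}
On an odd cycle the core is empty.
The minimal full coalitions are the sets $N-e$, and each yields a stable set.
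Next, let $G$ consist of two disjoint $4$-cycles joined by an edge $f$.
The only minimal full coalition is $N-f$, so $C(N-f)$ is the only stable set.
It is strictly larger than the core, since it contains an imputation that pays nothing to the edges at the endpoints of $f$.
$\lhd$
\end{example}

\subsection{A characterization of stable cores}

We can now describe the role of the unpaid edges exactly.

\begin{theorem}\label{thm:core}
The core of $\Gamma_G$ is a stable set if and only if every edge missed by some maximum independent set of $G$ is a null player.
\end{theorem}

\begin{proof}
An edge $e$ is missed by some maximum independent set exactly when $\gamma(N-e)=\gamma(N)$.
By Lemma \ref{lem:pendant}, this never happens for a pendant edge, and a non-pendant edge without inner endpoints is null.
An edge $e$ with an inner endpoint $v$ is not null, as $\gamma(\delta(v))=1$ and $\gamma(\delta(v)-e)=0$.
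Let $S^\circ$ be the set of edges with an inner endpoint.
The stated condition is then equivalent to
\begin{equation}\label{eq:critical}
\gamma^\circ(N-e)<\alpha^\circ\qquad\text{for all }e\in S^\circ.
\end{equation}

If \eqref{eq:critical} holds, then $S^\circ$ is a minimal full coalition of $\Gamma^\circ$.
By Theorem \ref{thm:existence}, the core $P(V^\circ)=C(S^\circ)$ is stable.

Conversely, assume that the core of $\Gamma^\circ$ is stable.
Let $x$ be a member of it and let $v\in V^\circ$.
For every neighbor $v'$ of $v$, move the payoff of $vv'$ to another edge at $v'$.
The new imputation vanishes on $\delta(v)$ and satisfies the core inequality at every other vertex.
It must therefore be dominated at $v$ by a core imputation $y$.
Then $\gamma^\circ(N-e)\le\alpha^\circ-y_e<\alpha^\circ$ for all $e\in\delta(v)$, which proves \eqref{eq:critical}.
\end{proof}

By the proof of Theorem \ref{thm:existence}, condition \eqref{eq:critical} forces $G[V^\circ]$ to be bipartite.
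Once this has been checked, each value $\gamma^\circ(N-e)$ can be computed from a maximum matching.

\begin{corollary}
Whether $\Gamma_G$ has a stable core can be decided in polynomial time.
\end{corollary}

\section{Stable sets of weighted independent set games}\label{sec:weighted}

Let $H$ be a non-empty digraph without loops, parallel arcs or isolated nodes.
We construct a weighted game that has a stable set if and only if $H$ has a kernel.

\subsection{The construction}

The graph is bipartite, and we call the vertices on its two sides \emph{suppliers} and \emph{consumers}.
The suppliers are as follows.
\begin{itemize}
\item[--] There are two suppliers $j_1,j_2$ of weight $1$. Put $J=\{j_1,j_2\}$.
\item[--] Each node $m$ has suppliers $r_m,q_m,o_m$ of weights $10,5,5$, and suppliers $s_{m1},s_{m2},s_{m3},s_{m4}$ of weights $7,2,2,2$.
\item[--] For an arc $a=(m,n)$, put
\[
R_a=\{r_n,o_m\}\cup\{q_{n'}: n'\text{ is an out-neighbor of }m,\ n'\ne n\},\qquad \rho_a=w(R_a).
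\]
The arc has a supplier $b_a$ of weight $\rho_a+12$ and suppliers $p_{a,1},\dots,p_{a,12}$ of weight $2$.
\end{itemize}
The consumers and all the edges are given in the following table, where $m$ ranges over nodes and $a$ over arcs.
\begin{center}
\begin{tabular}{l|c|l}
consumer & weight & neighbors\\ \hline
$d$ & $0$ & all suppliers\\
$u_m$ & $10$ & $r_m,\ q_m,\ s_{m1},\ s_{m2},\ s_{m3},\ s_{m4}$\\
$t_m$ & $5$ & $o_m,\ s_{m1}$, and $q_n$ for each out-neighbor $n$ of $m$\\
$c_{m\ell}$ \ $(1\le\ell\le4)$ & $2$ & $s_{m\ell}$; \ $p_{a,\ell}$ and $p_{a,4+\ell}$ for each arc $a$ leaving $m$;\\
 & & $p_{a,8+\ell}$ for each arc $a$ entering $m$\\
$g_{ak}$ \ $(1\le k\le\rho_a+12)$ & $1$ & $b_a$, all of $R_a$, and $p_{ak}$ if $k\le12$\\
$h_{ak}$ \ $(1\le k\le12)$ & $2$ & $j_1,\ j_2,\ p_{ak}$
\end{tabular}
\end{center}
There is no pendant vertex, so Lemma \ref{lem:local} applies.

We read the payoff of an edge as an amount that its supplier \emph{gives} and its consumer \emph{takes}.
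We write $x(s,v)$ for the amount that $v$ takes from $s$, and similarly $x(X,v)$ for a set $X$ of suppliers.
Each $p_{ak}$ is adjacent to exactly one of the consumers $c_{m\ell}$.
The amount it gives to that consumer is its \emph{output}.

A \emph{plan} is a non-negative vector in which every supplier gives exactly its weight and every consumer takes at least its weight.
When we describe a vector, any unassigned weight of a supplier goes to $d$ unless stated otherwise.
In the \emph{base plan}, the consumers $u_m,t_m,c_{m\ell},g_{ak},h_{ak}$ take exactly their weights from $r_m,s_{m1},s_{m\ell},b_a,p_{ak}$, respectively.
The total of a plan bounds the weight of every independent set.
Hence $\gamma_w(N)$ is the total weight of the suppliers, and the core is the set of plans.

A supplier is \emph{idle} if it gives only to $d$.

\begin{lemma}\label{lem:idle}
Every supplier other than the $b_a$ is idle in some plan.
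Moreover, for each arc $a$ there is a plan in which all of $R_a\cup J$ is idle and all outputs are zero.
\end{lemma}

\begin{proof}
The suppliers $j_1,j_2,q_m,o_m$ are idle in the base plan.
To make $p_{ak}$ idle, let $h_{ak}$ take $1$ from each of $j_1,j_2$.
To make $s_{m\ell}$ idle, free in this way some $p_{ak}$ adjacent to $c_{m\ell}$, let it serve $c_{m\ell}$, and let $o_m$ serve $t_m$.
To make $r_n$ idle, let $o_n$ serve $t_n$, and let $u_n$ take $5$ from each of $q_n$ and $s_{n1}$.
The last plan proves the second assertion for every arc $a$ entering $n$.
\end{proof}

\subsection{Imputations dominated by the core}

The \emph{waste} of an arc $a$ at an imputation $x$ is
\[
\omega_a(x)=x(b_a,d)+\sum_k\max\{x(b_a,g_{ak})-1,\,0\}.
\]
Let $\Omega$ be the set of imputations satisfying the following conditions.
\begin{enumerate}[label=(\Alph*)]
\item $x(\delta(v))\ge w_v$ for every vertex $v$ other than the $u_m$, $h_{ak}$ and $b_a$.
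\item Every $h_{ak}$ takes at least $2$ in total, or at least $1$ from a single supplier in $J$.
\item For every arc $a$, either $b_a$ gives at least its weight or $\omega_a(x)\ge\rho_a+2$.
\end{enumerate}
The set $\Omega$ is compact and contains the core.

\begin{lemma}\label{lem:outside}
Every imputation $x\notin\Omega$ is dominated by a plan.
\end{lemma}

\begin{proof}
Suppose that (A) fails at $v$.
Choose a vector $z$ on $\delta(v)$ that has sum $w_v$ and exceeds $x$ in every coordinate.
We extend $z$ to a plan.
If $v$ is a supplier, take a plan in which $v$ is idle and let $v$ give $z$ instead.
If $v$ is a consumer, then for each neighbor $s$ there is a plan in which $v$ takes $w_v$ from $s$ and nothing else.
For $s=b_a$ this is the base plan.
Every other neighbor has $w_s\ge w_v$, so we may make $s$ idle and then let it alone serve $v$.
A convex combination of these plans extends $z$.

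Suppose that (B) fails at $h_{ak}$.
Choose a vector on $\delta(h_{ak})$ that has sum $2$, exceeds $x$ in every coordinate, and is at most $1$ on both edges to $J$.
Substituting it into the base plan gives a plan that dominates $x$.

Suppose that (C) fails for $a$.
Raise all coordinates of $x$ on $\delta(b_a)$ slightly, keeping their sum below $\rho_a+12$ and the waste below $\rho_a+2$.
Then raise the amounts $x(b_a,g_{ak})$ that are below $1$, but not beyond $1$, until the sum is $\rho_a+12$.
This is possible because there are $\rho_a+12$ consumers $g_{ak}$, and it does not change the waste.
Let $b_a$ give the resulting amounts.

The total amount that the $g_{ak}$ still lack equals the waste, so it is at most $\rho_a+2$.
Serve them from $R_a$ as far as possible, beginning with the $\rho_a$ consumers with $k>12$.
What remains is a lack $\varepsilon_k\le1$ at each $g_{ak}$ with $k\le12$, where $\sum_k\varepsilon_k\le2$.
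Let $p_{ak}$ give $\varepsilon_k$ to $g_{ak}$ and $2-\varepsilon_k$ to $h_{ak}$, and let $h_{ak}$ take $\varepsilon_k/2$ from each of $j_1,j_2$.
Serve all other consumers as in the second assertion of Lemma \ref{lem:idle}.
The resulting plan dominates $x$ at $b_a$.
\end{proof}

\subsection{Active arcs}

Call an arc $a$ \emph{active} at $x\in\Omega$ if $\omega_a(x)\ge\rho_a+2$.
An active arc may provide many outputs at once, but it denies the suppliers in $R_a$ to everyone else.

\begin{lemma}\label{lem:active}
Let $x\in\Omega$.
If no arc is active, then every supplier gives exactly its weight and the outputs sum to at most $4$.
If an arc $a$ is active, then
\begin{enumerate}[label=\emph{(\roman*)}]
\item no other arc is active, and $\omega_a(x)=\rho_a+2$;
\item the suppliers in $R_a\cup J$ give only to the consumers $g_{ak}$ and $h_{ak}$ of this arc;
\item every supplier outside $R_a\cup J\cup\{b_a,p_{a,1},\dots,p_{a,12}\}$ gives exactly its weight;
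\item for each $k\le12$, both $x(J,h_{ak})$ and the output of $p_{ak}$ are at most $1$, and the outputs of all other arcs are zero.
\end{enumerate}
\end{lemma}

\begin{proof}
For a supplier $s$, put $\sigma(s)=x(\delta(s))-w_s$.
These numbers sum to zero.
By (A) and (C), $\sigma(s)\ge0$ unless $s=b_a$ for an active arc $a$.

If no arc is active, then $\sigma=0$.
The output of $p_{ak}$ is then at most $2$.
By (B), it is at most $x(J,h_{ak})$ when $x(J,h_{ak})<1$.
So it is always at most $2x(J,h_{ak})$, and the outputs sum to at most $2w(J)=4$.

Now assume that the set $T$ of active arcs is non-empty.
For $a\in T$ and $1\le k\le\rho_a+12$, write $g,h,p$ for $g_{ak},h_{ak},p_{ak}$ and put
\[
\lambda_{ak}=\min\{1,x(b_a,g)\}+x(R_a,g)+x(J,h)+\sigma(p),
\]
where the last two terms are omitted if $k>12$.
We claim that $\lambda_{ak}\ge1$.
For $k>12$ this follows from (A).
For $k\le12$, condition (A) gives
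\begin{equation}\label{eq:g}
\min\{1,x(b_a,g)\}+x(R_a,g)+x(p,g)\ge1.
\end{equation}
If $x(J,h)<1$, then $x(J,h)+x(p,h)\ge2$ by (B).
Adding \eqref{eq:g}, and using that $p$ gives $2+\sigma(p)$ in total, we find that $\lambda_{ak}$ is at least $1$ plus the output of $p$.
If $x(J,h)\ge1$, the claim is immediate, and equality forces $x(J,h)=1$, $\sigma(p)=0$ and, by \eqref{eq:g}, $x(p,g)\ge1$.
In both cases, $\lambda_{ak}=1$ implies that $x(J,h)$ and the output of $p$ are at most $1$.

Put $Q_a=R_a\cup J$, and let $\mu_a$ be the total amount that the $g_{ak}$ and $h_{ak}$ take from $Q_a$.
We have $\sum_k\min\{1,x(b_a,g_{ak})\}=\rho_a+12+\sigma(b_a)-\omega_a(x)$.
Summing the claim over $k$ therefore yields
\[
w(Q_a)=\rho_a+2\le\omega_a(x)\le\mu_a+\sigma(b_a)+\sum_{k\le12}\sigma(p_{ak}).
\]
Let $Q=\bigcup_{a\in T}Q_a$.
Since $\sum_{a\in T}\mu_a\le w(Q)+\sigma(Q)$, we obtain
\[
\sum_{a\in T}w(Q_a)\le w(Q)+\sigma(Q)+\sum_{a\in T}\Big(\sigma(b_a)+\sum_{k\le12}\sigma(p_{ak})\Big)\le w(Q).
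\]
The last step holds because $\sigma$ sums to zero and is non-negative on the remaining suppliers.
Every $Q_a$ contains $J$, so $|T|=1$ and all the inequalities that we summed are tight.
This proves (i), (ii), (iii) and the first part of (iv).
For an arc $a'\ne a$, the consumer $h_{a'k}$ takes nothing from $J$.
By (B) and (iii), it takes everything that $p_{a'k}$ gives.
\end{proof}

\begin{lemma}\label{lem:reduce}
A member of $\Omega$ can dominate another only at a vertex $u_m$.
The stable sets of the game are exactly the internally stable sets $\mathcal V\subseteq\Omega$ that dominate every member of $\Omega\setminus\mathcal V$.
\end{lemma}

\begin{proof}
Let $x,y\in\Omega$, and let $y$ dominate $x$ at $v$.
Then $v$ is not one of the vertices in (A).
If $v=h_{ak}$, then by (B) it takes more than $1$ from a single supplier of $J$ in $y$.
If $v=b_a$, then $\omega_a(y)>\omega_a(x)\ge\rho_a+2$ by (C).
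Both conclusions contradict Lemma \ref{lem:active}.

A stable set contains the core, so it lies in $\Omega$ by Lemma \ref{lem:outside}.
Conversely, a set $\mathcal V$ as described contains the core, since the core is an undominated subset of $\Omega$.
By Lemma \ref{lem:outside}, it also dominates every imputation outside $\Omega$.
\end{proof}

\subsection{Stable sets and kernels}

Let $x^m\in\mathbb{R}^6_+$ list the amounts that $u_m$ takes from $r_m,q_m,s_{m1},\dots,s_{m4}$, in this order.
We write $|z|$ for the sum of the coordinates of $z$, and $z\ll z'$ if $z$ is smaller than $z'$ in every coordinate.
Thus $y$ dominates $x$ at $u_m$ if and only if $x^m\ll y^m$ and $|y^m|\le10$.
By Lemma \ref{lem:active},
\[
x^m\le\bar z:=(10,5,7,2,2,2)\qquad\text{for all }x\in\Omega.
\]
Call $z\in\mathbb{R}^6_+$ \emph{low} if $|z|<10$ and $z\ll\bar z$.
Put
\[
z^*=(0,0,6,1,1,1),\qquad Z=\{z\in\mathbb{R}^6_+: z\le(0,\theta,6,1,1,1)\text{ for some }\theta<1\}.
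\]
Then $z^*\in Z$, and every member of $Z$ is low.
The next lemma says that a node can rise above $z^*$ precisely by pushing an out-neighbor into $Z$.

\begin{lemma}\label{lem:arc}
\leavevmode
\begin{enumerate}[label=\emph{(\roman*)}]
\item If $y\in\Omega$ and $z^*\ll y^m$, then $y^n\in Z$ for some out-neighbor $n$ of $m$.
\item Let $a=(m,n)$ be an arc, and let $z'\in Z$ have second coordinate $\theta$.
Let $z$ be low with third coordinate less than $7-\theta$.
Then some $y\in\Omega$ satisfies $z\ll y^m$, $y^n=z'$, and $|y^{m'}|=10$ for all nodes $m'\ne n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use Lemma \ref{lem:active} throughout.
Each $s_{m\ell}$ gives exactly its weight, so it gives less than $1$ to consumers other than $u_m$.
Hence each $c_{m\ell}$ takes more than $1$ in outputs.
The outputs sum to more than $4$, so some arc $a$ is active.
Moreover, $c_{m1}$ must be adjacent to two of the $p_{ak}$, so $a=(m,n)$ for some $n$.

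The neighbors of $t_m$ outside $R_a$ are $s_{m1}$ and $q_n$.
Thus $t_m$ takes more than $4$ from $q_n$, which leaves less than $1$ for $u_n$.
Since $r_n\in R_a$, the consumer $u_n$ takes nothing from $r_n$.
Finally, each $c_{n\ell}$ takes at most $1$ in outputs, and hence at least $1$ from $s_{n\ell}$.
Therefore $y^n\in Z$.

(ii) Choose $\hat z$ with $z\ll\hat z\le(10,5,7-\theta,2,2,2)$ and $|\hat z|=10$.
Define $y$ as follows.
\begin{itemize}
\item[--] The supplier $b_a$ gives $\rho_a+2$ to $d$ and nothing else.
\item[--] The consumer $h_{ak}$ takes $1$ from $j_1$ if $k\le6$, and $1$ from $j_2$ otherwise.
\item[--] Each $p_{ak}$ gives $1$ to $g_{ak}$ and has output $1$. Each $g_{ak}$ with $k>12$ takes $1$ from $R_a$, so that every supplier in $R_a$ gives exactly its weight.
\item[--] The consumer $u_m$ takes $\hat z$, and $t_m$ takes $\theta$ from $s_{m1}$ and $5-\theta$ from $q_n$. Each $c_{m\ell}$ takes only its two outputs.
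\item[--] The consumer $u_n$ takes $z'$, and $t_n$ takes $5$ from $o_n$. Each $c_{n\ell}$ takes its output and $1$ from $s_{n\ell}$.
\item[--] All other consumers are served as in the base plan.
\end{itemize}
Then $b_a$ gives $10$ less than its weight, $j_1$ and $j_2$ each give $5$ more, and every other supplier gives exactly its weight.
So $y$ is an imputation.
It satisfies (A), (B) and (C) by construction.
\end{proof}

\begin{lemma}\label{lem:necessity}
If the game has a stable set, then $H$ has a kernel.
\end{lemma}

\begin{proof}
Let $\mathcal V$ be a stable set.
Say that a node $m$ \emph{accepts} $z$ if no $y\in\mathcal V$ satisfies $z\ll y^m$ and $|y^m|\le10$.
Every vector with sum $10$ is accepted.
By Lemma \ref{lem:reduce}, a member $x$ of $\Omega$ lies in $\mathcal V$ if and only if every node $m$ accepts $x^m$.
Let $K$ be the set of nodes that accept some member of $Z$.

If $m\notin K$, then $m$ does not accept $z^*$, so $z^*\ll y^m$ for some $y\in\mathcal V$.
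By Lemma \ref{lem:arc}(i), some out-neighbor $n$ of $m$ has $y^n\in Z$.
Since $y\in\mathcal V$, we have $n\in K$.

Conversely, let $m$ have an out-neighbor $n$ that accepts some $z'\in Z$.
For any $z\in Z$, take the imputation $y$ given by Lemma \ref{lem:arc}(ii).
Every node $m'$ accepts $y^{m'}$, so $y\in\mathcal V$.
Hence $m$ does not accept $z$.
Thus $m\notin K$, and $K$ is a kernel.
\end{proof}

\begin{lemma}\label{lem:sufficiency}
If $H$ has a kernel, then the game has a stable set.
\end{lemma}

\begin{proof}
Let $K$ be a kernel.
For $m\notin K$, let $B_m$ be the set of all low vectors.
For $m\in K$, put
\begin{align*}
\Omega_m&=\{y\in\Omega: |y^m|\le10,\text{ and }y^n\text{ is not low for any }n\ne m\},\\
B_m&=\{z\in\mathbb{R}^6_+: z\ll y^m\text{ for some }y\in\Omega_m\}.
\end{align*}
Each $\Omega_m$ is compact, and each $B_m$ consists of low vectors.
By Lemma \ref{lem:arc}(i), $z^*\notin B_m$ for $m\in K$.
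We verify the conditions of Lemma \ref{lem:reduce} for
\[
\mathcal V=\{x\in\Omega: x^m\notin B_m\text{ for all }m\}.
\]

Let $x\in\Omega$ with $x^m\in B_m$.
If $m\notin K$, choose an out-neighbor $n\in K$.
Lemma \ref{lem:arc}(ii), with $z=x^m$ and $z'=z^*$, gives a member of $\mathcal V$ that dominates $x$.
If $m\in K$, take $y\in\Omega_m$ with $x^m\ll y^m$.
Among all $\hat y\in\Omega_m$ with $\hat y^m\ge y^m$, choose one that maximizes $|\hat y^m|$.
Then $\hat y^m\notin B_m$, so $\hat y\in\mathcal V$, and $\hat y$ dominates $x$.

It remains to prove internal stability.
Assume that $x,y\in\mathcal V$ and that $y$ dominates $x$ at $u_m$.
Then $x^m$ is low, so $m\in K$.
We turn $y$ into a member of $\Omega_m$ without changing $y^m$.
This gives $x^m\in B_m$, a contradiction.
In the following steps, the edges at $d$ are adjusted so that the total given by each supplier stays the same.

First, for every arc $a$ that is not active at $y$, let each $g_{ak}$ take $1$ from $b_a$ and nothing else.

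Second, consider each node $n\ne m$ that is not the head of an active arc.
By Lemma \ref{lem:active} and the first step, $r_n$ gives exactly $10$, and only to $u_n$ and $d$.
Let $u_n$ take all of it and nothing else.

At most one node $n\ne m$ can still have a low vector, namely the head of the active arc $a$.
Its vector has not changed, so in that case $y\in\mathcal V$ implies $n\in K$.
Since $K$ is a kernel, $m$ is not an in-neighbor of $n$.
For each in-neighbor $n'$ of $n$, let $t_{n'}$ and $c_{n'1}$ take their weights from $s_{n'1}$ and nothing else.
This is possible because $u_{n'}$ no longer uses $s_{n'1}$.
As $q_n\notin R_a$, the supplier $q_n$ now gives exactly $5$, and only to $u_n$ and $d$.
Let $u_n$ take all $5$, so that its vector is no longer low.

These steps preserve (A), (B) and (C) and leave $y^m$ unchanged.
The resulting vector lies in $\Omega_m$, as required.
\end{proof}

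\begin{example}\label{ex:triangle}
A directed triangle has no kernel.
By Lemma \ref{lem:necessity}, it yields a bipartite graph with $198$ vertices and weights at most $27$ whose game has no stable set.
$\lhd$
\end{example}

The construction takes polynomial time, and isolated nodes do not affect the existence of a kernel.
If all out-degrees in $H$ are at most two, then $\rho_a\le20$ for every arc $a$.
Example \ref{ex:triangle}, Lemmas \ref{lem:necessity} and \ref{lem:sufficiency}, and Fraenkel's theorem now give our last result.

\begin{theorem}\label{thm:weighted}
A weighted independent set game may have no stable set.
Deciding whether it has one is NP-hard, even for bipartite graphs with weights in $\{0,1,\dots,32\}$.
\end{theorem}

\section{Discussion}\label{sec:discussion}

Convex games are population monotonic \cite{Spru90} and have stable cores \cite{Shap71}.
For unweighted independent set games, these two properties together imply convexity.
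Indeed, $\Gamma_G$ is convex if and only if $G[V^\circ]$ has no edge \cite{XWF21}, and population monotonicity forces the edges of $G[V^\circ]$ to form a matching \cite{WXDX22}.
Suppose that $uv$ is an edge of this matching, and let $e$ be another edge of $G$ at $u$.
A maximum independent set of $G[V^\circ]$ that contains $v$ misses $e$, so \eqref{eq:critical} fails and the core is not stable.
Neither property implies the other.
The path on six vertices gives a population monotonic game whose core is not stable, while $K_{m,n}$ with $m,n\ge2$ gives a game with a stable core and no PMAS.

Several questions remain.
We do not know whether stable sets always exist when all weights are $1$ or $2$, or for arbitrary weights on forests.
Theorem \ref{thm:weighted} gives only a lower bound on the complexity of the weighted problem.
It would also be interesting to extend the uniqueness criterion of Theorem \ref{thm:bipartite} beyond bipartite graphs.

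\end{document}
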